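# The Value of Knowing How the Uncertainty Is Distributed: Sharp Bounds for Robust LQG Control with State-Independent Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D²-LQG controller of Falconi, Ferrante and Zorzi is designed from a list of relative entropy radii, one for each time step. We determine how much this list can be worth, for state feedback over $N+1$ steps and radii that depend on neither the state nor the input. Suppose that only a bound $D\ge1$ on the sum of the radii is known, and let $K=\min\{N+1,D\}$. For every plant there is one policy which, for all lists at once, is within a factor $(2+o(1))\ln K$ of the cost guaranteed by D²-LQG and within $(\pi+o(1))\ln K$ of the true minimax cost. Here $o(1)$ vanishes as $K\to\infty$, uniformly over plants. The policy may be nonlinear and have memory, and its existence proof is nonconstructive. We then construct stable, time-invariant, single-input plants, of dimension growing with the horizon, on which no policy improves either constant, even if it knows the list up to its order.

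**Keywords:** Robust control; Relative entropy; Performance limitations; Adaptation; Martingale inequalities.

## 1 Introduction

Distributionally robust control replaces the noise law of the Linear Quadratic Gaussian (LQG) problem with a set of laws and minimizes the largest expected cost over that set. Petersen, James and Dupuis [2] describe the set by one relative entropy constraint on the whole noise trajectory. Falconi, Ferrante and Zorzi [1] give each time step its own radius $d_t$. Their D²-LQG controller uses the *profile* $d=(d_0,\dots,d_N)$ to vary its risk sensitivity over time.

A profile is a good deal of prior information. In the main example of [1], the designer is told in advance when a cart will cross rough ground. The resulting controller is compared with two designs that ignore this warning, standard LQG and the controller of [2], and it outperforms both on the perturbed models. The comparison leaves open how much of the gain is due to the warning and how much a better controller could obtain without it.

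Later work has concentrated on known ambiguity sets. Fochesato et al. [3] and Taşkesen et al. [4] give conditions under which linear output feedback is optimal, and Nylöf et al. [5] treat temporally correlated noise. Lee et al. [6] and Martin and Belgioioso [7] bound the loss of a robust design under a fixed, non-adversarial law. To our knowledge, the price of an unknown profile has not been determined.

The closest earlier results come from operator theory and statistics. Kaftal, Larson and Weiss [8] find one causal approximation that is nearly optimal in two norms, the operator norm and the Hilbert–Schmidt norm. We need one policy that is nearly optimal for all time weightings of the disturbance. LQG is a natural candidate, but it amounts to triangular truncation, whose norm grows like $\ln N$ [9]. We show that it can lose a factor of order $\ln^2N$ in cost. Our factor $2\ln K$ has the same form as the price of adapting to an unknown sparsity pattern in Gaussian estimation [10, 11].

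The purpose of this paper is to find the price of an unknown profile, with its leading constant. We consider state feedback and radii independent of the state and the input. If the radii sum to at most $D$ and $K=\min\{N+1,D\}\to\infty$, then the worst price over all plants of all dimensions is

1. $(2+o(1))\ln K$, measured against the cost guaranteed by D²-LQG;
2. $(\pi+o(1))\ln K$, measured against the best policy that knows the profile.

The upper bound reduces, by a minimax argument, to a martingale inequality. This is a familiar route in online learning [12]. The lower bound combines the Hilbert matrix with a random list of disturbance directions. The profile selects directions from the list, and the selection encodes signs that the controller would have needed earlier.

Section 2 states the problem, and Section 3 estimates the worst-case cost. Section 4 proves the upper bound and Section 5 gives the matching example. Section 6 examines the two classical controllers, and Section 7 concludes. Standard inequalities and a minimax lemma are in Appendices A and B.

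### Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The $k$-th coordinate vector is $\mathbf e_k$, and $a_+=\max\{a,0\}$. We write $\mathcal R(\cdot\|\cdot)$ for relative entropy and $\mathcal N(\mu,\Sigma)$ for a Gaussian law. The letter $\pi$ always denotes the number.

## 2 Problem formulation

As in [1], the system and the cost are

$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad t=0,\dots,N,\qquad x_0=\bar x_0,\tag{1}$$

$$J(u,\tilde f)=\frac12\tilde{\mathbf E}\Big[\sum_{t=0}^N(x_t^\top Qx_t+u_t^\top Ru_t)+x_{N+1}^\top Q_{N+1}x_{N+1}\Big].\tag{2}$$

Here $\tilde{\mathbf E}$ is expectation under the noise law $\tilde f$, and $\bar x_0$ is deterministic. We assume $Q\succeq0$, $Q_{N+1}\succ0$, $R\succ0$, and that $(A,Q)$ is observable. The nominal noise is white with law $\mathcal N(0,V)$, $V\succ0$. A *plant* is a choice of these data.

Write $V=FF^\top$ with $F$ square, and set $w_t=F^{-1}v_t$. This substitution preserves relative entropy. We regard $\tilde f$ as a law of $w=(w_0,\dots,w_N)$, so that the nominal law $f$ is standard Gaussian. A *policy* makes $u_t$ a measurable function of $w_0,\dots,w_{t-1}$, or equivalently of $x_0,\dots,x_t$.

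A *profile* is a vector $d$ of $N+1$ positive numbers, with total $|d|=\sum_td_t$. Let $\Gamma(d)$ be the set of laws such that, almost surely and for every $t$,

$$\mathcal R\big(\tilde f(w_t\mid w_0,\dots,w_{t-1})\,\big\|\,\mathcal N(0,I)\big)\le d_t .$$

This is the model of [1] with $E_1=0$, in the version where both players see the past. Define

$$J_d(u)=\sup_{\tilde f\in\Gamma(d)}J(u,\tilde f),\qquad J^\star(d)=\inf_uJ_d(u).$$

The design in [1] uses multipliers $\lambda=(\lambda_0,\dots,\lambda_N)$ and the recursion

$$P_t=Q+A^\top\big(P_{t+1}^{-1}+BR^{-1}B^\top-V/\lambda_t\big)^{-1}A,\qquad P_{N+1}=Q_{N+1}.\tag{3}$$

Put $S_t=F^\top P_{t+1}F$, and call $\lambda_t$ *admissible* if $\lambda_tI\succ S_t$. Admissible multipliers give $P_t\succ0$ [1, Lemma 4.1]. Let

$$W(d)=\inf_{\lambda\text{ admissible}}\Big\{\frac12\bar x_0^\top P_0\bar x_0+\sum_{t=0}^N\Big(\lambda_td_t-\frac{\lambda_t}2\ln\det\Big(I-\frac{S_t}{\lambda_t}\Big)\Big)\Big\}.\tag{4}$$

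With the minimizing multipliers, the D²-LQG controller is

$$u_t=-R^{-1}B^\top\big(P_{t+1}^{-1}+BR^{-1}B^\top-V/\lambda_t\big)^{-1}Ax_t.\tag{5}$$

It guarantees $J_d(u)\le W(d)$. We ask how closely one policy can approach $W(d)$ or $J^\star(d)$ for all $d$ with $|d|\le D$.

**Remark 1.** Theorem 4.1 of [1], with the remark on history-dependent policies that follows it, asserts that $J^\star=W$. Its proof moves a minimum over future multipliers outside an expectation over the next state, which gives only $J^\star\le W$. We therefore keep the two benchmarks apart. Corollary 5.1 shows that they can differ.

## 3 Worst performance analysis

Stack the vectors $Q^{1/2}x_t$, $R^{1/2}u_t$ and, last, $Q_{N+1}^{1/2}x_{N+1}$ into an output $y$ in a Euclidean space $\mathcal H$. Then $J=\frac12\tilde{\mathbf E}\|y\|^2$ and

$$y=y^0+\sum_{t=0}^N(C_tu_t+G_tw_t)\tag{6}$$

for fixed matrices $C_t,G_t$. Let $O_sx$ be the output produced by the free evolution of a state $x$ placed at time $s+1$. Thus $y^0=O_{-1}\bar x_0$ and $G_s=O_sF$.

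For $s=-1,\dots,N$, let $\Pi_s$ be the orthogonal projection onto

$$\mathcal H_s=\{h\in\mathcal H:\ C_t^\top h=0\text{ for all }t>s\}.$$

These are the output directions that controls after time $s$ cannot affect. The spaces increase with $s$.

Let $\mathcal A$ be the set of positive vectors $\lambda$ such that

$$\sum_{t\ge s}\lambda_t^{-1}\|G_t^\top h\|^2\le\|h\|^2\qquad(h\in\mathcal H_s,\ s=0,\dots,N).\tag{7}$$

Taking adjoints shows that (7) is equivalent to

$$\Big\|\Pi_s\sum_{t\ge s}G_tw_t\Big\|^2\le\sum_{t\ge s}\lambda_t\|w_t\|^2\qquad(\text{all }w,\ s=0,\dots,N).\tag{8}$$

This is a weighted form of the condition in Arveson's distance formula [13]. Set

$$J_\circ=\frac12\|\Pi_{-1}y^0\|^2+\frac12\sum_t\|\Pi_tG_t\|_F^2,\qquad L(d)=\inf_{\lambda\in\mathcal A}\sum_t\lambda_td_t.\tag{9}$$

**Theorem 3.1.** *The optimal nominal cost is $J_\circ$. For every profile $d$ and every $\kappa\in(0,1)$,*

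$$J_\circ+L(d)\le W(d)\le\frac{J_\circ}{(1-\kappa)^2}+\frac{L(d)}\kappa,\tag{10}$$

$$J^\star(d)\ge\max\Big\{J_\circ,\ \frac2\pi L(d)\Big\}.\tag{11}$$

We first express the Riccati matrices through the projections.

**Lemma 3.1.** *If $\lambda_t$ is admissible for all $t>s$, then*

$$x^\top P_{s+1}x=\max_w\Big\{\Big\|\Pi_s\Big(O_sx+\sum_{t>s}G_tw_t\Big)\Big\|^2-\sum_{t>s}\lambda_t\|w_t\|^2\Big\}.\tag{12}$$

*Proof.* The expression in braces is the minimum over deterministic sequences $u$ of

$$\Psi(u,w)=\Big\|O_sx+\sum_{t>s}(C_tu_t+G_tw_t)\Big\|^2-\sum_{t>s}\lambda_t\|w_t\|^2.$$

Complete the squares backwards in time, first in $w_t$ and then in $u_t$. By (3),

$$\Psi=x^\top P_{s+1}x+\sum_{t>s}\big(\|\hat u_t\|^2-\|\hat w_t\|^2\big).$$

Up to invertible matrix factors, $\hat u_t$ is $u_t$ minus a linear function of $x_t$, and $\hat w_t$ is $w_t$ minus a linear function of $(x_t,u_t)$. For any $w$ we can make every $\hat u_t$ vanish, so $\min_u\Psi\le x^\top P_{s+1}x$. On the trajectory where all the squares vanish, $\Psi$ is stationary. Since $\Psi$ is convex in $u$, equality holds for that $w$. ∎

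*Proof of Theorem 3.1.* Let $\lambda$ be admissible. Taking $x=Fw_s$ in (12) and using $S_s\prec\lambda_sI$ gives (8), so $\lambda\in\mathcal A$. Taking $w=0$ gives $x^\top P_{s+1}x\ge\|\Pi_sO_sx\|^2$. Together with $-\ln(1-a)\ge a$, these facts prove the first inequality in (10).

Conversely, let $\lambda\in\mathcal A$ and run (3) with multipliers $\lambda/\kappa$. If these are admissible after time $s$, then (8) and (12) give $S_s\preceq\lambda_sI$. By backward induction they are all admissible. Since $\mathcal H_s\subseteq\mathcal H_{s+1}$, the same formulas give

$$x^\top P_{s+1}x\le\max_{\omega\ge0}\big\{(\|\Pi_sO_sx\|+\omega)^2-\omega^2/\kappa\big\}=\frac{\|\Pi_sO_sx\|^2}{1-\kappa}.$$

The second inequality in (10) follows from $-\ln(1-a)\le a/(1-\kappa)$ on $[0,\kappa]$.

Now take the nominal law and a policy of finite cost. Decompose $y$ into its mean and its martingale differences along $w_0,\dots,w_N$. The projection of the mean on $\mathcal H_{-1}$ is $\Pi_{-1}y^0$. The projection of the $t$-th difference on $\mathcal H_t$ is $\Pi_tG_tw_t$. Hence the cost is at least $J_\circ$. Equality holds for the output $\Pi_{-1}y^0+\sum_t\Pi_tG_tw_t$, which an affine policy produces because $\mathcal H_t^\perp$ is spanned by the ranges of $C_{t+1},\dots,C_N$. As $f\in\Gamma(d)$, we get $J^\star(d)\ge J_\circ$.

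For the remaining bound we adapt the Gaussian rounding behind Nesterov's $\pi/2$ theorem [14]. In the variables $1/\lambda_t$, the problem defining $L(d)$ is convex, with strictly feasible linear matrix inequalities. Lagrange duality gives matrices $\Omega_s\succeq0$ such that

$$L(d)=2\sum_t\sqrt{d_ta_t}-\sum_s\operatorname{tr}\Omega_s,\qquad a_t=\sum_{s=0}^t\operatorname{tr}(G_t^\top\Pi_s\Omega_s\Pi_sG_t).$$

Let $X_t$ be the partial sums of independent vectors with laws $\mathcal N(0,\Pi_s\Omega_s\Pi_s)$, with $X_{-1}=0$. Take further independent standard Gaussian vectors $\zeta_t$ and put

$$w_t=\zeta_t+\sqrt{2d_t}\,\frac{G_t^\top X_t}{\|G_t^\top X_t\|},\qquad 0/0=0.$$

Given its past, $w_t$ has a mixture of laws $\mathcal N(\mu,I)$ with $\|\mu\|^2\le2d_t$. By convexity of relative entropy, the law of $w$ is in $\Gamma(d)$.

For a policy of finite cost, $\mathbf E\langle X_N,C_tu_t\rangle=\mathbf E\langle X_{t-1},C_tu_t\rangle=0$, since $X_{t-1}\in\mathcal H_{t-1}$. A centered Gaussian vector $g$ satisfies $\mathbf E\|g\|\ge(\frac2\pi\mathbf E\|g\|^2)^{1/2}$, by Jensen's inequality applied to the absolute values of its principal components. Therefore

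$$\mathbf E\langle X_N,y\rangle=\sum_t\sqrt{2d_t}\,\mathbf E\|G_t^\top X_t\|\ge\frac2{\sqrt\pi}\sum_t\sqrt{d_ta_t}.$$

Since $\mathbf E\|X_N\|^2\le\sum_s\operatorname{tr}\Omega_s$, we conclude that

$$\frac12\mathbf E\|y\|^2\ge\frac2{\sqrt\pi}\mathbf E\langle X_N,y\rangle-\frac2\pi\mathbf E\|X_N\|^2\ge\frac2\pi L(d).\qquad∎$$

Both main theorems use the best response to a mixture of adversaries. Take finitely many laws $\tilde f_i\in\Gamma(d^i)$. Draw a random index $\iota$, hidden from the controller, and then draw $w$ from $\tilde f_\iota$. Let $\mathcal F_s$ be generated by $w_0,\dots,w_s$, with $\mathcal F_{-1}$ trivial.

By Lemma A.1, $w$ is square integrable. Since $R\succ0$, an optimal policy against the mixture exists by orthogonal projection in $L^2$. Denote its output by $Y$, and put

$$\eta^2=\mathbf E\|Y\|^2,\qquad M_s=\mathbf E[Y\mid\mathcal F_s],\qquad m_{-1}=M_{-1},\qquad m_s=M_s-M_{s-1}.$$

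The optimal cost is $\eta^2/2$, and $\sum_{s\ge-1}\mathbf E\|m_s\|^2=\eta^2$.

**Lemma 3.2.** *Almost surely $M_s,m_s\in\mathcal H_s$. Moreover,*

$$\eta^2\le\sqrt{2J_\circ}\,\eta+\sum_t\mathbf E\sqrt{2d_t^\iota\;\mathbf E\big[\|G_t^\top M_t\|^2\mid\mathcal F_{t-1},\iota\big]}.\tag{13}$$

*Proof.* Optimality gives $\mathbf E[C_t^\top Y\mid\mathcal F_{t-1}]=0$. This proves the first claim and, by (6),

$$\eta^2=\langle m_{-1},\Pi_{-1}y^0\rangle+\sum_t\mathbf E\langle M_t,G_tw_t\rangle.$$

Condition on $\iota$ and $\mathcal F_{t-1}$. Then $M_{t-1}$ is constant and $m_t$ is a function of $w_t$. Lemma A.1 couples $w_t$ with a standard Gaussian vector $\zeta$ at mean square distance at most $2d_t^\iota$. Write

$$\langle M_t,G_tw_t\rangle=\langle M_{t-1},G_t\zeta\rangle+\langle m_t,\Pi_tG_t\zeta\rangle+\langle G_t^\top M_t,w_t-\zeta\rangle.$$

The first term has mean zero. Apply Cauchy–Schwarz to the other two and remove the conditioning. The third term gives the sum in (13). The second contributes at most $\|\Pi_tG_t\|_F(\mathbf E\|m_t\|^2)^{1/2}$. By Cauchy–Schwarz over $t$, these contributions and the initial term total at most $\sqrt{2J_\circ}\,\eta$. ∎

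## 4 A control policy for all profiles

**Theorem 4.1 (Upper bound).** *Let $D\in[1,\infty]$ and $K=\min\{N+1,D\}$. For every plant there is a policy $u^\circ$ such that, for all profiles with $|d|\le D$,*

$$J_d(u^\circ)\le\big(\sqrt{2\ln K}+11\big)^2\min\Big\{W(d),\ \frac\pi2J^\star(d)\Big\}.\tag{14}$$

The difficulty is that the multipliers suited to $d^\iota$ are correlated with $M$, so they cannot be taken outside the expectation in (13). We shall compare each $\|G_t^\top M_t\|^2$ with its quadratic variation, to which (7) applies path by path.

The next lemma makes this comparison. It combines Delyon's exponential inequality [15], the reduction to two dimensions of Kallenberg and Sztencel [16], and Burkholder's stopping argument [17].

**Lemma 4.1.** *Let $X_{-1},\dots,X_t$ be a square integrable martingale in a Euclidean space, with filtration $(\mathcal F_s)$ and differences $\Delta_s=X_s-X_{s-1}$. Put*

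$$\Theta=\|X_{-1}\|^2+\sum_{s=0}^t\Big(\frac13\|\Delta_s\|^2+\frac23\mathbf E[\|\Delta_s\|^2\mid\mathcal F_{s-1}]\Big).\tag{15}$$

*For every $z\ge1$,*

$$\mathbf E\big(\|X_t\|^2-(z+3)^2\Theta\big)_+\le24z(z+3)^2e^{-z^2/2}\,\mathbf E\|X_t\|^2.\tag{16}$$

*Proof.* Suppose first that $X_{-1}=0$. We claim that, for every $q>0$,

$$\Pr\big(\|X_t\|\ge z\sqrt q,\ \Theta\le q\big)\le6ze^{-z^2/2}.\tag{17}$$

Let $\alpha_s$ be the component of $\Delta_s$ along $X_{s-1}$, using a fixed direction if $X_{s-1}=0$. Adjoin independent uniform signs $\epsilon_s$, revealed at time $s$. Define a complex martingale by $Z_{-1}=0$ and

$$Z_s=Z_{s-1}+\frac{Z_{s-1}}{|Z_{s-1}|}\Big(\alpha_s+\mathrm i\,\epsilon_s\sqrt{\|\Delta_s\|^2-\alpha_s^2}\Big),$$

where the phase of $0$ is $1$. By induction, $|Z_s|=\|X_s\|$ and $|Z_s-Z_{s-1}|=\|\Delta_s\|$.

For real $a$ we have $e^{a-a^2/6}\le1+a+a^2/3$. Indeed, the logarithm of the right side minus that of the left vanishes at $0$ and has derivative $a^3/(9+9a+3a^2)$. Thus a centered real variable $\xi$ satisfies $\mathbf Ee^{\xi-\xi^2/6}\le e^{\mathbf E\xi^2/3}$. Apply this conditionally to the increments of $\theta\operatorname{Re}(e^{-\mathrm i\phi}Z_s)$ and average over $\phi$. We obtain

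$$\mathbf E\Big[e^{-\theta^2\Theta/2}\,\frac1{2\pi}\int_{-\pi}^\pi e^{\theta\|X_t\|\cos\phi}\,d\phi\Big]\le1.$$

Take $\theta=z/\sqrt q$ and restrict the integral to $|\phi|\le1/z$. On the event in (17), the expression in brackets is at least $e^{z^2/2}/(\pi\sqrt e\,z)$. Since $\pi\sqrt e<6$, the claim follows.

For a general martingale, let $\tau$ be the first time at which $\|X_s\|>\sqrt q$. Suppose that $\Theta\le q<\|X_t\|^2/(z+3)^2$. Then $0\le\tau\le t$ and $\|X_\tau\|\le(1+\sqrt3)\sqrt q$, so $\|X_t-X_\tau\|\ge z\sqrt q$. Conditionally on each value of $\tau$, apply (17) to the subsequent increments. This gives

$$\Pr\Big(\Theta\le q<\frac{\|X_t\|^2}{(z+3)^2}\Big)\le6ze^{-z^2/2}\Pr\Big(\max_s\|X_s\|^2>q\Big).$$

Integrate over $q$ and use Doob's inequality $\mathbf E\max_s\|X_s\|^2\le4\mathbf E\|X_t\|^2$. ∎

*Proof of Theorem 4.1.* Consider a mixture as in Lemma 3.2, with all $|d^i|\le D$. Write

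$$\chi=\sqrt{2\ln K},\qquad\bar L=\mathbf EL(d^\iota),\qquad\bar d_t=\mathbf Ed_t^\iota,\qquad\nu_t=\|\Pi_tG_t\|.$$

Let $\Theta_t$ be (15) for the martingale $(G_t^\top M_s)_{s\le t}$. With $z=\chi+5$, the coefficient in (16) is

$$24(\chi+5)(\chi+8)^2e^{-5\chi-25/2}/K\le1/(2K).$$

Since $M_t\in\mathcal H_t$, there are variables $\Upsilon_t\ge0$ such that

$$\|G_t^\top M_t\|^2\le(\chi+8)^2\Theta_t+\Upsilon_t,\qquad\mathbf E\Upsilon_t\le\frac{\nu_t^2\eta^2}{2K}.$$

We insert this in (13) and split the square root into two terms.

For the first term, choose any $\lambda^i\in\mathcal A$ for each $i$. Exchange the sums over $s$ and $t$ and apply (7) to $m_s$, noting that $m_{-1}\in\mathcal H_0$. Almost surely, for every $i$,

$$\sum_t\frac{\Theta_t}{\lambda_t^i}\le\|m_{-1}\|^2+\sum_{s=0}^N\Big(\frac13\|m_s\|^2+\frac23\mathbf E[\|m_s\|^2\mid\mathcal F_{s-1}]\Big).\tag{18}$$

The right side does not depend on $i$ and has mean $\eta^2$. Hence $\mathbf E\sum_t\Theta_t/\lambda_t^\iota\le\eta^2$. Cauchy–Schwarz, followed by minimization over the $\lambda^i$, gives

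$$\sum_t\mathbf E\sqrt{2d_t^\iota\,\mathbf E[\Theta_t\mid\mathcal F_{t-1},\iota]}\le\sqrt{2\bar L}\,\eta.$$

The second term is at most

$$\sum_t\sqrt{2\bar d_t\,\mathbf E\Upsilon_t}\le\eta K^{-1/2}\sum_t\nu_t\sqrt{\bar d_t}.$$

Condition (7) implies $\nu_t^2\le\lambda_t$, so $\sum_t\nu_t^2\bar d_t\le\bar L$. Also $\sum_t\nu_t^2\le2J_\circ$. Consequently,

$$\sum_t\nu_t\sqrt{\bar d_t}\le\min\Big\{\sqrt{(N+1)\bar L},\ \sqrt{2DJ_\circ}\Big\}\le\sqrt K\Big(\sqrt{2\bar L}+\sqrt{2J_\circ}\Big).$$

Now (13) yields $\eta/\sqrt2\le2\sqrt{J_\circ}+(\chi+9)\sqrt{\bar L}$. By Cauchy–Schwarz, $\eta^2/2\le\mathbf E\,c(d^\iota)$, where

$$c(d)=(\chi+11)\big(2J_\circ+(\chi+9)L(d)\big).$$

This holds for every finite mixture. Apply Lemma B.1 to the pairs $(\tilde f,c(d))$ with $|d|\le D$ and $\tilde f\in\Gamma(d)$. It gives one policy with $J_d(u^\circ)\le c(d)$ for all these profiles. Inequalities (10) and (11) turn this into (14). ∎

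## 5 A least favorable plant

**Theorem 5.1 (Lower bound).** *There are absolute constants $c_0,K_0$ with the following property. Let $D<\infty$ and $K=\min\{N+1,D\}\ge K_0$. There are a time-invariant single-input plant, with $A$ nilpotent and $\bar x_0=0$, and a finite family of profiles of total $D$, all permutations of one another, such that every policy $u$ satisfies*

$$J_d(u)\ge\Big(1-\frac{c_0}{(\ln K)^{1/4}}\Big)\,2\ln K\ \max\Big\{W(d),\ \frac\pi2J^\star(d)\Big\}\tag{19}$$

*for some profile $d$ in the family.*

The plant accumulates a vector in $\mathbf R^T$ over $T$ rounds and charges its squared norm at the end. The controller can adjust coordinate $k$ only at the start of round $k$. During that round the disturbances act on coordinates $1,\dots,k$, along $\ell$ successive directions. A profile gives a large radius to $p$ of these directions, all correlated with a sign vector $\sigma$.

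For large $K$, set

$$\delta=(\ln K)^{-1/4},\quad T=\big\lceil e^{(\ln K)^{3/4}}\big\rceil,\quad p=T^3,\quad\ell=\lfloor K/T\rfloor,\quad\beta=\sqrt{2\ln K-12\ln T}-1,$$

and $H=\sum_{j=1}^T1/j$. With absolute implied constants,

$$\beta^2=(1-O(\delta))\,2\ln K,\qquad\beta/H=O(\delta),\qquad T^{-1/2}=O(\delta).\tag{20}$$

For $k=1,\dots,T$, let $\Sigma_k$ be the diagonal $T\times T$ matrix whose $j$-th entry is $1/((k-j+1)H)$ for $j\le k$, and zero for $j>k$. Direct summation gives

$$\operatorname{tr}\Sigma_k\le1,\qquad\sum_k\Sigma_k\preceq I,\qquad\sum_k\operatorname{tr}\Sigma_k\ge T(1-1/H).\tag{21}$$

Let $\mathcal S$ be the set of vectors $\Sigma_k^{1/2}\sigma$ with $k\le T$ and $\sigma\in\{\pm1\}^T$. It has fewer than $2^{T+1}$ elements, all nonzero and of norm at most one. The next lemma supplies the disturbance directions.

**Lemma 5.1.** *For large $K$ there are $\gamma_1,\dots,\gamma_\ell\in\mathbf R^T$, of norm at most $3\sqrt T$, with the following property. For each $a\in\mathcal S$ there is a set $\mathcal I(a)$ of $p$ indices such that the vectors $\xi_i=\gamma_i-\beta a$, $i\in\mathcal I(a)$, satisfy $\langle\xi_i,a\rangle\ge0$ and, for all $h\in\mathbf R^T$,*

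$$\Big(\frac1p\sum_{i\in\mathcal I(a)}\langle\xi_i,h\rangle^2\Big)^{1/2}\le\Big(1+\frac4T\Big)\|h\|,\qquad\frac1p\sum_{i\in\mathcal I(a)}|\langle\xi_i,h\rangle|\le\Big(\sqrt{\frac2\pi}+\frac4T\Big)\|h\|.\tag{22}$$

*Proof.* Draw the $\gamma_i$ independently from $\mathcal N(0,I)$. Fix $a$, and accept $i$ if the component of $\gamma_i$ along $a$ lies in $[\beta\|a\|,\beta\|a\|+1/T]$. The acceptance probability is at least

$$\frac{e^{-(\beta+1)^2/2}}{T\sqrt{2\pi}}=\frac{T^5}{K\sqrt{2\pi}}.$$

The expected number of accepted indices is therefore at least $2p$. By the Chernoff bound, fewer than $p$ are accepted with probability at most $e^{-p/4}$. Otherwise, let $\mathcal I(a)$ consist of the first $p$.

For these indices, the component of $\xi_i$ along $a$ lies in $[0,1/T]$. The components orthogonal to $a$ are independent standard Gaussian vectors, because the selection did not use them. By Lemma A.3, they satisfy (22) with $3\sqrt{T/p}=3/T$ in place of $4/T$, except with probability at most $2e^{-2T}$. The components along $a$ add at most $\|h\|/T$ to each bound.

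Finally, Gaussian concentration gives $\Pr(\|\gamma_i\|>3\sqrt T)\le e^{-2T}$. The total failure probability is at most $2^{T+1}(e^{-p/4}+2e^{-2T})+\ell e^{-2T}$, which is less than one for large $K$. ∎

*Proof of Theorem 5.1.* We define the plant and the profiles, bound the cost of an arbitrary policy from below, and then bound both benchmarks from above.

**The plant.** Round $k$ consists of the times $t=(k-1)\ell+i-1$, $i=1,\dots,\ell$. At such a time put $g_t=\Sigma_k^{1/2}\gamma_i$. Put $b_t=\mathbf e_k$ if $i=1$, and $b_t=0$ otherwise. At the remaining times $T\ell\le t\le N$, put $b_t=g_t=0$.

The state has $N+1$ blocks in $\mathbf R^T$, numbered $0,\dots,N$. The matrix $A$ moves each block to the next position and discards the last. Let $B$ be the column obtained by stacking $b_0,\dots,b_N$, and let $g\ne0$ be obtained in the same way from $g_0,\dots,g_N$. Complete $g$ to an invertible matrix $[\,g\ \ F'\,]$ and set

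$$F=[\,g\ \ \varepsilon F'\,],\quad V=FF^\top,\quad Q=\varepsilon^2I,\quad R=\varepsilon^2,\quad Q_{N+1}=\operatorname{diag}(\varepsilon^2I,I_T),\quad\bar x_0=0.$$

These data satisfy the assumptions of Section 2. The number $\varepsilon>0$ is chosen last. Constants in $O(\varepsilon)$ may depend on all the other data of the construction, and we take $\varepsilon$ small enough to absorb such terms.

For $h\in\mathcal H$, let $\bar h$ denote its last $T$ coordinates. The last block of $A^{N-t}x$ is block $t$ of $x$. Hence

$$C_t^\top h=\langle b_t,\bar h\rangle+O(\varepsilon)\|h\|,\qquad G_t^\top h=\langle g_t,\bar h\rangle\mathbf e_1+O(\varepsilon)\|h\|.\tag{23}$$

Suppose that $s$ is in round $j$ and $h\in\mathcal H_s$. By (23), the coordinates of $\bar h$ after the $j$-th are $O(\varepsilon)\|h\|$. The matrix $(1/(k-i+1))_{k\ge j\ge i}$ is, up to the order of its columns, a section of the Hilbert matrix. Lemma A.2 therefore gives, for every $\sigma\in\{\pm1\}^T$,

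$$\Big(\sum_{k\ge j}\langle\Sigma_k\sigma,\bar h\rangle^2\Big)^{1/2}\le\Big(\frac\pi H+O(\varepsilon)\Big)\|h\|\le\frac4H\|h\|.\tag{24}$$

**The profiles.** Let $\mathcal T_k(\sigma)$ be the times in round $k$ whose index $i$ lies in $\mathcal I(\Sigma_k^{1/2}\sigma)$. This set depends only on $\sigma_1,\dots,\sigma_k$. For $t\in\mathcal T_k(\sigma)$,

$$\langle g_t,\bar h\rangle=\beta\langle\Sigma_k\sigma,\bar h\rangle+\langle\xi_i,\Sigma_k^{1/2}\bar h\rangle,\qquad\langle g_t,\sigma\rangle\ge\beta\operatorname{tr}\Sigma_k.\tag{25}$$

Let $\mathcal T(\sigma)$ be the union of these sets. Put $d_t^\sigma=r^2/2$ on its $pT$ times and $d_t^\sigma=\varepsilon^2$ elsewhere, with $r>0$ chosen so that $|d^\sigma|=D$. These profiles are permutations of one another.

We measure costs in the unit

$$U=r^2p^2T/2=pD-O(\varepsilon)\ge T^3K/2.$$

There are at most $K$ nonzero vectors $g_t$, each of norm at most $3\sqrt T$. Thus

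$$\|G_t\|\le4\sqrt T,\qquad J_\circ\le5TK\le10U/T^2.\tag{26}$$

**The cost of an arbitrary policy.** Draw $\sigma$ uniformly, and let the $\zeta_t$ be independent standard Gaussian vectors, independent of $\sigma$. Put $w_t=\zeta_t+r\mathbf e_1$ on $\mathcal T(\sigma)$ and $w_t=\zeta_t$ elsewhere. Given $\sigma$, this law belongs to $\Gamma(d^\sigma)$. We have

$$\bar y=\sum_ku_{(k-1)\ell}\,\mathbf e_k+r\sum_{t\in\mathcal T(\sigma)}g_t+(\text{a fixed linear function of }\zeta).$$

We may assume that the expected cost is finite. The input $u_{(k-1)\ell}$ depends only on earlier rounds, so it is independent of $\sigma_k$. By (21) and (25),

$$\mathbf E\langle\sigma,\bar y\rangle\ge rp\beta T(1-1/H).$$

Since $\|\sigma\|^2=T$, Cauchy–Schwarz gives

$$\max_\sigma J_{d^\sigma}(u)\ge\frac12\mathbf E\|\bar y\|^2\ge\beta^2(1-1/H)^2U.\tag{27}$$

**The D²-LQG guarantee.** Fix $\sigma$ and omit it from the notation for the sets of times. Let $s$ be in round $j$ and $h\in\mathcal H_s$. From (21), (22), (24) and (25),

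$$\Big(\sum_{k\ge j}\sum_{t\in\mathcal T_k}\langle g_t,\bar h\rangle^2\Big)^{1/2}\le\sqrt p\,\Big(\frac{4\beta}H+1+\frac4T\Big)\|h\|.$$

Choose $\lambda_t=p(1+4\beta/H+5/T)^2$ on $\mathcal T$ and $\lambda_t=1/\varepsilon$ elsewhere. By (23), condition (7) holds for small $\varepsilon$. This includes the times $s\ge T\ell$, where its left side is $O(\varepsilon)\|h\|^2$. Hence $L(d^\sigma)\le(1+O(\delta))U$. Using (26) and (10) with $\kappa=1-T^{-1/2}$, we obtain

$$W(d^\sigma)\le(1+O(\delta))\,U.\tag{28}$$

**The minimax cost.** The factor $2/\pi$ will come from the second bound in (22), as in the classical example showing that the little Grothendieck inequality is sharp; see [18]. Apply Lemma 3.2 to any finite mixture of laws in $\Gamma(d^\sigma)$. Splitting $M_t=M_{t-1}+m_t$ in (13) gives

$$\eta^2\le\big(\sqrt{2J_\circ}+O(\varepsilon)\big)\eta+r\sum_{t\in\mathcal T}\big(\mathbf E\|G_t^\top m_t\|^2\big)^{1/2}+r\sum_{t\in\mathcal T}\mathbf E\|G_t^\top M_{t-1}\|.\tag{29}$$

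By (26) and Cauchy–Schwarz, the middle term is at most $4r\sqrt T\sqrt{pT}\,\eta=(4/T)\sqrt{2U}\,\eta$.

Let $M^k=M_{k\ell-1}$ be the martingale at the end of round $k$. For $t\in\mathcal T_k$, Jensen's inequality gives $\mathbf E\|G_t^\top M_{t-1}\|\le\mathbf E\|G_t^\top M^k\|$. By (22), (23) and (25), the last term of (29) is at most

$$rp\sum_k\mathbf E\Big[\beta\,|\langle\Sigma_k\sigma,\bar M^k\rangle|+\Big(\sqrt{\frac2\pi}+\frac4T\Big)\|\Sigma_k^{1/2}\bar M^k\|\Big]+O(\varepsilon)\eta.$$

Martingale differences are orthogonal, so (24), applied to each $m_s$, gives

$$\sum_k\mathbf E\langle\Sigma_k\sigma,\bar M^k\rangle^2=\sum_{s\ge-1}\mathbf E\sum_{k:\,k\ell>s}\langle\Sigma_k\sigma,\bar m_s\rangle^2\le(4/H)^2\eta^2.$$

Jensen's inequality and (21) give

$$\sum_k\mathbf E\|\Sigma_k^{1/2}\bar M^k\|^2\le\sum_k\mathbf E\|\Sigma_k^{1/2}\bar Y\|^2\le\eta^2.$$

By Cauchy–Schwarz over the $T$ rounds, the last term of (29) is therefore at most $(\sqrt{2/\pi}+O(\delta))\sqrt{2U}\,\eta$. With (26), this yields $\eta^2/2\le(2/\pi+O(\delta))U$, uniformly over mixtures. Lemma B.1 now gives

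$$J^\star(d^\sigma)\le\Big(\frac2\pi+O(\delta)\Big)U.\tag{30}$$

Estimates (28) and (30) hold for every $\sigma$. Combining them with (20) and (27) proves (19). ∎

**Corollary 5.1 (Price of an unknown profile).** *As $K=\min\{N+1,D\}\to\infty$, with $D=\infty$ allowed,*

$$\sup_{\text{plants}}\ \inf_u\ \sup_{|d|\le D}\frac{J_d(u)}{W(d)}=(2+o(1))\ln K,\qquad\sup_{\text{plants}}\ \inf_u\ \sup_{|d|\le D}\frac{J_d(u)}{J^\star(d)}=(\pi+o(1))\ln K,$$

*where the plants may have any dimension. Moreover, there are plants and profiles with $W(d)\ge(\pi/2-o(1))J^\star(d)$.*

*Proof.* The two formulas follow from Theorems 4.1 and 5.1. If $D=\infty$, apply the latter with total $N+1$. For the last claim, apply Theorem 5.1 to the policy $u^\circ$. Some profile then satisfies

$$(\pi-o(1))\ln K\cdot J^\star(d)\le J_d(u^\circ)\le(2+o(1))\ln K\cdot W(d).\qquad∎$$

**Remark 2.** For each profile, the adversary in (27) uses independent Gaussian noises with deterministic means. The lower bound thus needs no feedback on the adversary's side. Its proof also applies to randomized controllers.

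## 6 The two classical controllers

Neither of the controllers used for comparison in the main example of [1] attains the bound of Theorem 4.1 on all plants. By the *single-constraint controller* we mean that of [2] with budget $|d|$. It is (5), with (4) minimized over constant multipliers.

**Theorem 6.1.** *Let $N\ge2$.*

*(i) For some plant and some constant profile, the LQG controller satisfies $J_d(u)\ge\pi^{-2}(\ln(N+1)-1)^2\,W(d)$.*

*(ii) For every $c<N+1$ there are a scalar plant and a constant profile for which the single-constraint controller satisfies $J_d(u)\ge c\,J^\star(d)$.*

*Proof.* In both parts, let $d_t=\rho$ for all $t$.

(i) This is the usual Hilbert matrix example for triangular truncation [9]. Use the plant of Section 5 with $T=N+1$ rounds of one step each and $g_{k-1}=\Sigma_k\mathbf 1$, where $\mathbf 1$ is the vector of ones. By (23) and (24), $L(d)\le(\pi/H+O(\varepsilon))^2\rho T$.

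The LQG output is $\sum_t\Pi_tG_tw_t$. The vectors $b_t$ are orthonormal, and $g_t$ is orthogonal to $b_{t+1},\dots,b_N$. Thus (23) implies $\Pi_tG_t-G_t\to0$ as $\varepsilon\to0$. Shift the mean of every $w_t$ by $\sqrt{2\rho}\,\mathbf e_1$. By (21), the resulting cost divided by $\rho$ is at least

$$\Big\|\sum_k\Sigma_k\mathbf 1\Big\|^2-o(1)\ge T(1-1/H)^2-o(1)\qquad(\varepsilon\to0).$$

Let $\rho\to\infty$, then $\kappa\to1$ in (10), and then $\varepsilon\to0$. The lower limit of $J_d(u)/W(d)$ is at least $(H-1)^2/\pi^2$. The claim follows from $H>\ln(N+1)>1$.

(ii) Take $A=B=Q=\alpha\in(0,1)$, $R=1-\alpha$, $V=Q_{N+1}=1$ and $\bar x_0=0$. Admissibility at time $N$ requires $\lambda>1$. Every constant $\lambda>1$ is admissible, because (3) then gives $P_t\le1$ by induction.

As $\rho\to\infty$, the minimizing multiplier therefore tends to $1$. Then $P_t\to1$, and (5) tends to $u_t=-x_t$. This limiting law gives $x_{t+1}=v_t$ and pathwise cost $\frac12\sum_tv_t^2$. A constant mean shift of size $\sqrt{2\rho}$ shows that $J_d(u)\ge(N+1-o(1))\rho$.

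For the zero policy, Lemma A.1 gives $(\tilde{\mathbf E}x_t^2)^{1/2}\le(1+\sqrt{2\rho})/(1-\alpha)$ under every law in $\Gamma(d)$. Hence

$$J^\star(d)\le\frac{(1+N\alpha)(1+\sqrt{2\rho})^2}{2(1-\alpha)^2}.$$

Let $\rho\to\infty$ and then $\alpha\to0$. ∎

## 7 Conclusions

For state feedback and radii independent of the state and the input, we have shown the following.

1. Knowing how the uncertainty is distributed can reduce the worst-case cost by a factor $(\pi+o(1))\ln K$, and by no more, compared with the best policy that knows only a bound on its total. Measured against the D²-LQG guarantee, the constant is $2$.
2. The classical designs can lose much more. LQG can lose a factor of order $\ln^2N$, and the single-constraint controller almost $N+1$. Any loss beyond the logarithmic factor can be avoided without knowing the profile.

Theorem 4.1 gives no efficient way to compute its policy, and we do not know whether a linear policy can achieve the same bound. The corresponding prices for a fixed state dimension and for state-dependent radii are not determined here.

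## References

[1] L. Falconi, A. Ferrante, M. Zorzi. Distributionally robust LQG control under distributed uncertainty. *Automatica*, 2025. arXiv:2306.05227.

[2] I. R. Petersen, M. R. James, P. Dupuis. Minimax optimal control of stochastic uncertain systems with relative entropy constraints. *IEEE Trans. Automat. Control* 45, 2000.

[3] M. Fochesato, L. Falconi, M. Zorzi, A. Ferrante, J. Lygeros. Distributionally robust LQG with Kullback–Leibler ambiguity sets. arXiv:2505.08370, 2025.

[4] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, D. Kuhn. Optimality of linear policies in distributionally robust linear quadratic control. arXiv:2508.11858, 2025.

[5] J. Nylöf, D. Kuhn, J. Lygeros, G. Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653, 2026.

[6] B. D. Lee, T. T. C. K. Zhang, H. Hassani, N. Matni. Performance-robustness tradeoffs in adversarially robust linear-quadratic control. arXiv:2203.10763, 2022.

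[7] A. Martin, G. Belgioioso. The price of distributional robustness in linear quadratic control. arXiv:2609.17113, 2026.

[8] V. Kaftal, D. Larson, G. Weiss. Quasitriangular subalgebras of semifinite von Neumann algebras are closed. *J. Funct. Anal.* 107, 1992.

[9] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

[10] D. L. Donoho, I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 1994.

[11] D. P. Foster, E. I. George. The risk inflation criterion for multiple regression. *Ann. Statist.* 22, 1994.

[12] A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *Proc. COLT*, 2017.

[13] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.* 20, 1975.

[14] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.

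[15] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14, 2009.

[16] O. Kallenberg, R. Sztencel. Some dimension-free features of vector-valued martingales. *Probab. Theory Related Fields* 88, 1991.

[17] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

[18] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 2006.

[19] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

[20] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Standard inequalities

**Lemma A.1** (Talagrand [19]). *If $\mathcal R(\mu\|\mathcal N(0,I))\le c$, there is a coupling of $w\sim\mu$ and $\zeta\sim\mathcal N(0,I)$ with $\mathbf E\|w-\zeta\|^2\le2c$.*

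In particular, every law in $\Gamma(d)$ has finite second moments. It is also absolutely continuous with respect to $f$, since its conditional relative entropies are finite.

**Lemma A.2** (Hilbert's inequality [20, Chapter IX]). *The matrix $(1/(i+j+1))_{i,j\ge0}$ has operator norm at most $\pi$.*

**Lemma A.3.** *Let $\Xi$ have $p$ rows, at most $T$ columns, and independent standard Gaussian entries. With probability at least $1-2e^{-2T}$, every unit vector $h$ satisfies*

$$p^{-1/2}\|\Xi h\|\le1+3\sqrt{T/p},\qquad p^{-1}\sum_i|(\Xi h)_i|\le\sqrt{2/\pi}+3\sqrt{T/p}.$$

*Proof.* Let $\mathcal Y$ be a set of unit vectors in $\mathbf R^p$. The Sudakov–Fernique comparison [21, Chapter 7] gives

$$\mathbf E\sup_{\|h\|=1,\ y\in\mathcal Y}\langle\Xi h,y\rangle\le\sqrt T+\mathbf E\sup_{y\in\mathcal Y}\langle\zeta,y\rangle,\qquad\zeta\sim\mathcal N(0,I_p).$$

The supremum on the left is $1$-Lipschitz in $\Xi$. By Gaussian concentration, it exceeds its mean by $2\sqrt T$ with probability at most $e^{-2T}$. Take for $\mathcal Y$ first the unit sphere and then $p^{-1/2}\{\pm1\}^p$. ∎

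## Appendix B. A minimax lemma

**Lemma B.1.** *Consider a family of pairs $(\tilde f_i,c_i)$, where $c_i\in\mathbf R$ and $\tilde f_i\ll f$ has finite second moments. Suppose that $f$ is one of the laws and that*

$$\inf_uJ\Big(u,\sum_ip_i\tilde f_i\Big)\le\sum_ip_ic_i$$

*for every finitely supported probability vector $(p_i)$. Then one policy satisfies $J(u,\tilde f_i)\le c_i$ for all $i$.*

*Proof.* We use the standard separation and compactness argument in the Hilbert space of policies that are square integrable under $f$. By absolute continuity, each $J(\cdot,\tilde f_i)$ is well defined there, with values in $[0,\infty]$. It is convex. It is also lower semicontinuous, by Fatou's lemma along almost everywhere convergent subsequences.

The sets $\{u:J(u,\tilde f_i)\le c_i+\epsilon\}$, $\epsilon>0$, are therefore weakly closed. Those belonging to $f$ are bounded because $R\succ0$, and so they are weakly compact. It suffices to show that finitely many of these sets, with a common $\epsilon$, intersect.

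Fix finitely many indices. The real vectors that dominate $(J(u,\tilde f_i))_i$ for some $u$ form a nonempty, convex, upward closed set. If $(c_i+\epsilon)_i$ were outside it, separation would give a probability vector $(p_i)$ with

$$J\Big(u,\sum_ip_i\tilde f_i\Big)\ge\sum_ip_ic_i+\epsilon$$

for every bounded policy. Bounded policies are dense among those that are square integrable under this mixture, so the same bound would hold for the infimum over all policies. This contradicts the hypothesis. ∎
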